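# Prevalent nondegeneracy and sharp smoothness in parametric continuous-time linear fractional programming with rough data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider continuous-time linear fractional programming problems with constant nonnegative matrices, a Lipschitz denominator and a right-hand side bounded away from zero. We show that rough data make these problems regular. Let $0<\alpha<1$. For almost every $\alpha$-Hölder numerator and right-hand side, in the sense of prevalence, and simultaneously for all their admissible Lipschitz perturbations, the primal and dual optimal solutions are unique, and they are basic and nondegenerate at almost every time. A bounded change of the data on a set of measure $\epsilon$ moves the primal solution by $O(\epsilon)$ in $L^1$. The optimal value is a $C^s$ function of the Lipschitz perturbation for every $s<(1+\alpha)^2/(2\alpha)$, and a scalar example shows that this exponent cannot be increased. For almost all continuous or bounded measurable data, the same conclusions hold and the optimal value is $C^\infty$. A second example shows that nondegeneracy and stability under uniform perturbations can fail on an open set of Lipschitz data.

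**MSC:** 90C31; 90C32; 90C48; 60H50

**Keywords:** continuous-time linear fractional programming; nondegeneracy; sensitivity analysis; prevalence; regularization by noise

## 1 Introduction

Continuous-time linear programming goes back to the bottleneck problems of Bellman [1]. Tyndall [2] and Levinson [3] proved existence and duality theorems, and Grinold [4] allowed bounded measurable data. Much less is known about the form of the optimal solutions and their dependence on the data. In a finite linear program, degeneracy can be removed by a small perturbation, as shown by Charnes [5]. In continuous time, a solution may be degenerate on a whole interval, and such an interval can survive every small smooth perturbation. Perold [6] developed a theory of basic solutions in continuous time. Pullan [7], Weiss [8], and Shindin and Weiss [9] obtained structure theorems and simplex-type algorithms for separated and related problems with piecewise analytic or linear data.

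Fractional objectives were studied by Zalmai [10], and Wen and Wu [11] gave a discretization method for the linear fractional problem with continuous data. Wu [12] passed to measurable data through a parametric family of continuous data that differ from the given ones on sets of small measure. That argument produces weakly convergent subsequences of optimal solutions. It does not say whether the solutions are unique, whether they converge strongly and at what rate, or how regularly the optimal value depends on a parameter.

The purpose of this paper is to answer these questions for almost all rough data, under the sign conditions of [12]. Put
$$s(\alpha)=\frac{(1+\alpha)^2}{2\alpha}\quad(0<\alpha<1),\qquad s(0)=\infty .$$
Let the numerator $f$ and the right-hand side $g$ range over the $\alpha$-Hölder functions or, when $\alpha=0$, over the continuous or the bounded measurable functions. The matrices and the Lipschitz denominator are fixed. For a prevalent set of pairs $(f,g)$, the following statements hold for *every* Lipschitz perturbation that keeps the right-hand side bounded away from zero.

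- The primal and dual optimal solutions are unique. At almost every time they come from a nondegenerate basis of a finite linear program.
- The primal solution is Lipschitz stable in $L^1$ under bounded perturbations that are small in measure. In particular, the solutions of the parametric problems of [12] converge strongly at the rate $O(\epsilon)$.
- The optimal value is a $C^s$ function of the Lipschitz perturbation for every $s<s(\alpha)$.

Thus the optimal value, which is piecewise linear in the right-hand side for a finite linear program, is here always $C^2$, and its guaranteed smoothness increases as the data become rougher. The results include the linear problem, which we also reduce to a nonsingular system of finitely many equations. Two examples show that neither the exponent $s(\alpha)$ nor the restriction $\alpha<1$ can be improved in general. We do not decide the case $s=s(\alpha)$.

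In optimal control, Felgenhauer [13] proved stability of bang-bang solutions under hypotheses on the switching function. Domínguez Corella and Wachsmuth [14] showed that, for a fixed control set, a residual set of linear perturbations gives a unique bang-bang minimizer. Their genericity theorem gives no rate and does not cover constraints that couple controls and states.

The idea that a rough path regularizes a discontinuous differential equation is taken from Davie [15] and Catellier and Gubinelli [16]. Its formulation through prevalence, with fractional Brownian motion as the transverse measure, is due to Galeati and Gubinelli [17]. For a general bounded vector field, [17, Theorem 1] gives a $C^1$ flow when $\alpha<1/4$. Here the equation is a two-point boundary value problem, and its polyhedral structure lets us reach every $\alpha<1$ with the exact exponent. For Brownian paths, occupation bounds that are uniform over a class of curves, as in Proposition 4.2(i), go back to Bass and Burdzy [18].

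Section 2 introduces the problems, and Section 3 studies a smoothed optimality system. Section 4 defines irregular data and proves that they are prevalent. The stability theorem and the smoothness theorem are proved in Sections 5 and 6. Section 7 contains the two examples.

## 2 Continuous-time linear fractional programming problems

Let $n=p+q$, and let $\mu$ be Lebesgue measure. We write $MB$, $C^0$, $C^\alpha$ and $\mathrm{Lip}$ for the Banach spaces of bounded measurable, continuous, $\alpha$-Hölder and Lipschitz functions from $[0,T]$ to $\mathbb R^n$. The first two carry the supremum norm. The norm of $\mathrm{Lip}$ is the supremum norm plus the Lipschitz constant. The letter $C$ denotes constants that may change from line to line.

The primal and dual problems are
$$\text{(CLFP)}\quad\max\ \frac{f_0+\int_0^Tf^\top x\,dt}{h_0+\int_0^Th^\top x\,dt}\quad\text{subject to}\quad Bx(t)\le g(t)+\int_0^tKx(t')\,dt',$$
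$$\text{(DCLFP)}\quad\min\ \beta\quad\text{subject to}\quad B^\top z(t)+\beta h(t)\ge f(t)+\int_t^TK^\top z(t')\,dt',\quad f_0+\int_0^Tg^\top z\,dt\le\beta h_0,$$
where $x\in L^2([0,T],\mathbb R^q_+)$, $z\in L^2([0,T],\mathbb R^p_+)$, and the pointwise constraints hold a.e. We always assume the following:

- $B$ and $K$ are constant nonnegative $p\times q$ matrices, and $B$ has no zero column;
- $f_0\ge0$, $h_0>0$, and $h\ge0$ is Lipschitz.

We call $w=(f,g)\in MB$ the *data*, and consider the problems only when the right-hand side is nonnegative. By Gronwall's inequality, all feasible $x$ are bounded in terms of $\|w\|_\infty$.

For $y=(c,b)\in\mathbb R^q\times\mathbb R^p_+$, consider the static pair
$$\Phi(y)=\max\{c^\top x:Bx\le b,\ x\ge0\}=\min\{b^\top z:B^\top z\ge c,\ z\ge0\}.\tag{1}$$
A basis of $[B\ I]$ has basic solutions $x=Rb$ and $z=R^\top c$, where the matrix $R$ depends only on the basis. Let $\gamma$ be the largest norm of these matrices.

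The values of the basic variables and the reduced costs of the nonbasic variables are nonzero linear forms in $y$. Let $\mathcal L$ be the finite set of all such forms, over all bases. We call $y$ *nondegenerate* if none of them vanishes at $y$. A *cell* is a connected component of the set of nondegenerate points.

**Lemma 2.1** *The function $\Phi$ is nondecreasing in each variable. It is convex and $\gamma|b|$-Lipschitz in $c$, and concave and $\gamma|c|$-Lipschitz in $b$. On each cell one fixed basis is optimal, the optimal solutions of (1) are unique, and*
$$(x,z)=(Rb,R^\top c)=\nabla\Phi(y).$$

*Proof* The primal problem is feasible and bounded, so an optimal basis exists. Hence $\Phi$ is the maximum of $c^\top Rb$ over the primal feasible bases and its minimum over the dual feasible bases. This gives the first assertions. Optimality of a basis depends only on the signs of the forms in $\mathcal L$. When none of them vanishes, uniqueness follows from complementary slackness. □

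The *linear problems* with data $w$ are to maximize $\int_0^Tf^\top x\,dt$ under the constraints of (CLFP), and to minimize $\int_0^Tg^\top z\,dt$ subject to $B^\top z\ge f+\int_t^TK^\top z$ and $z\ge0$. For $P=(X,Z)\in C^0$, define
$$\mathcal KP(t)=\bigl(K^\top(Z(T)-Z(t)),\ KX(t)\bigr).$$
Let $P=\int_0^\cdot(x,z)$ be the primitive of an integrable pair, and put $(c,b)=w+\mathcal KP$. Fubini's theorem gives
$$\int_0^T(g^\top z-f^\top x)\,dt=\int_0^T(b^\top z-c^\top x)\,dt.\tag{2}$$
For feasible $x$ and $z$ the last integrand is nonnegative, which is weak duality.

We call a feasible pair *complementary for $w$* if (2) vanishes. Equivalently, $(x(t),z(t))$ solves (1) at $w(t)+\mathcal KP(t)$ for a.e. $t$. If one such pair exists, the complementary pairs are exactly the pairs of optimal solutions of the linear problems. Their common value is denoted by $V(w)$. We put $\hat h=(h,0)$.

**Lemma 2.2** (Compare Dinkelbach [19]) *Suppose that $w-\beta\hat h$ has a complementary pair and that*
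$$f_0-\beta h_0+V(w-\beta\hat h)=0.\tag{3}$$
*Then* (CLFP) *and* (DCLFP) *have the optimal value $\beta$. Moreover, $x$ and $(z,\beta)$ are optimal if and only if $(x,z)$ is complementary for $w-\beta\hat h$.*

*Proof* By (3), a feasible $x$ has ratio at most $\beta$, with equality exactly when it is optimal for the linear problem. By weak duality, every feasible $(z',\beta')$ has $\beta'\ge\beta$. Finally, (3) shows that $(z,\beta)$ is feasible exactly when $z$ is optimal for the linear dual problem. □

## 3 Smoothed formulation of the primal and dual problems

We call $F:\mathbb R^n\to\mathbb R$ *piecewise quadratic* if it is Lipschitz and there is a finite union $\Sigma_F$ of affine hyperplanes such that $F$ is a polynomial of degree at most two on each component of $\mathbb R^n\setminus\Sigma_F$.

Fix a smooth probability density $\rho_1$ with compact support in $(0,1/n)$, and let $\rho=\rho_1^{\otimes n}$. For $0<\delta\le1$, put
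$$F^*(y,\delta)=\int F(y+\delta y')\rho(y')\,dy'.$$
The symbol $D$ denotes differentiation in $(y,\delta)$. Subtracting a constant from $F$ and differentiating the kernel gives the first line below. The second holds because $F^*$ is locally a quadratic polynomial away from $\Sigma_F$.
$$\begin{aligned}&|D^kF^*(y,\delta)|\le C_k\delta^{1-k}\quad(k\ge1),\\&|D^2F^*(y,\delta)|\le C\ \text{ and }\ D^kF^*(y,\delta)=0\ \ (k\ge3)\qquad\text{if }\operatorname{dist}(y,\Sigma_F)>\delta.\end{aligned}\tag{4}$$

Let $\Phi_N$ be the composition of $\Phi$ with the projection onto $[-N,N]^q\times[0,N]^p$. It is piecewise quadratic, and we include the kernels of the forms in $\mathcal L$ in $\Sigma_{\Phi_N}$. The function $\Phi^*$ is defined for $b\ge0$, and it is convex in $c$ and concave in $b$. On a bounded set, it and its derivatives agree with those of $\Phi_N^*$ for large $N$.

Put $G=\nabla_y\Phi^*$. The pair $(x,z)=G(y,\delta)$ is an average of optimal pairs at the points $y+\delta y'$. Therefore
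$$x\ge0,\quad z\ge0,\quad|x|\le\gamma(|b|+1),\quad|z|\le\gamma(|c|+1),\tag{5}$$
$$Bx\le b+\delta\mathbf 1,\quad B^\top z\ge c,\quad|b^\top z-c^\top x|\le C\delta(1+|y|).\tag{6}$$
By Lemma 2.1, the map $G_N=\nabla_y\Phi_N^*$ satisfies (5) on all of $\mathbb R^n$.

The next lemma uses the monotonicity identity for concave-convex Hamiltonian systems (see Rockafellar [20]). What matters here is that its constant involves only the $L^1$ norm of the coefficients.

**Lemma 3.1** *Let $A$ be an integrable symmetric $n\times n$ matrix function whose diagonal blocks, of sizes $q$ and $p$, satisfy $A_{11}\succeq0$ and $A_{22}\preceq0$. If $\zeta$ is absolutely continuous, $\zeta(0)=0$ and $\dot\zeta=A\mathcal K\zeta+e$, then*
$$\|\dot\zeta\|_1\le C\|e\|_1,$$
*where $C$ depends only on $K$ and a bound for $\|A\|_1$. The operator $\zeta\mapsto\zeta-\int_0^\cdot A\mathcal K\zeta$ is invertible on $C^0$.*

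*Proof* Write $\zeta=(\zeta_1,\zeta_2)$, $(c,b)=\mathcal K\zeta$ and $S=\|\dot\zeta_1\|_1+\|\dot\zeta_2\|_1$. Fubini's theorem gives $\int c^\top\dot\zeta_1=\int b^\top\dot\zeta_2$. When the equation is substituted, the off-diagonal terms cancel, so
$$E:=\int_0^T(c^\top A_{11}c-b^\top A_{22}b)\,dt=\int_0^T(b^\top e_2-c^\top e_1)\,dt\le|K|\,S\,\|e\|_1.$$
We have $|A_{11}c|^2\le|A|\,c^\top A_{11}c$, and similarly for $-A_{22}$. Hence $\|A_{11}c\|_1$ and $\|A_{22}b\|_1$ are at most $(\|A\|_1E)^{1/2}$. Moreover,
$$|\dot\zeta_1|\le|A_{11}c+e_1|+|A||K|\int_0^t|\dot\zeta_1|,\qquad|\dot\zeta_2|\le|A_{22}b+e_2|+|A||K|\int_t^T|\dot\zeta_2|.$$
Apply Gronwall's inequality forward to the first estimate and backward to the second. We obtain $S\le C(S\|e\|_1)^{1/2}+C\|e\|_1$, which proves the bound.

The operator in the statement is therefore injective. It is a compact perturbation of the identity, so it is invertible. □

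**Proposition 3.1** *Let $w\in MB$ with $g\ge0$, and let $0<\delta\le1$. The equation*
$$P=\int_0^\cdot G(w+\mathcal KP,\delta)\,dt\tag{7}$$
*has a unique solution. Its Lipschitz constant is bounded in terms of $\|w\|_\infty$, independently of $\delta$.*

*Proof* With the bounded map $G_N$ in place of $G$, a solution exists by Schauder's theorem. By (5) and Gronwall's inequality, every solution, with $G$ or with $G_N$, has $X\ge0$ and a Lipschitz bound independent of $N$ and $\delta$. For large $N$ the two equations thus have the same solutions.

The difference of two solutions satisfies the equation of Lemma 3.1 with $e=0$, where $A$ is the average of $\nabla_y^2\Phi^*$ along a segment. Hence the difference is zero. □

We need the following form of strong duality. It is essentially known (see [4, 12, 19]), and we include a short proof.

**Theorem 3.1** (Strong duality theorem) *Let $w\in MB$ with $g\ge0$. Then $w$ has a complementary pair that is bounded in terms of $\|w\|_\infty$, and (3) has a unique root $\beta$. On bounded sets of such data, $V$ and $\beta$ are bounded and are Lipschitz with respect to $\|\cdot\|_1$.*

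*Proof* As $\delta\to0$, the derivatives of the solutions of (7) have a weakly convergent subsequence in $L^2$. By (2) and (6), its limit is a complementary pair with the required bound.

Let $(x,z)$ and $(x',z')$ be such pairs for $w$ and $w'$. Weak duality for the data $(f,g')$ gives $\int f^\top x'\le\int g'^\top z$. Therefore
$$V(w')-V(w)\le\int_0^T\bigl[(f'-f)^\top x'+(g'-g)^\top z\bigr]dt.\tag{8}$$
This and the symmetric inequality prove the assertion about $V$.

The left-hand side of (3) is continuous in $\beta$, is nonnegative at $\beta=0$, and decreases at a rate of at least $h_0$. The assertions about its root follow. □

## 4 Irregular data

Put
$$\kappa(\alpha)=s(\alpha)-2=\frac{(1-\alpha)^2}{2\alpha},\qquad\kappa(0)=\infty.$$
Let $\mathcal N$ be the countable set of unit linear forms normal to the hyperplanes of the sets $\Sigma_{\Phi_N}$, $N\in\mathbb N$. Let $\mathcal Q$ consist of the functions $\Phi_N$ and $|\ell|$, $\ell\in\mathcal N$. For $F\in\mathcal Q$ and $M\ge3$, put
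$$\psi_M(y,\lambda)=\lambda^{M-1}D^MF^*(y,\lambda).$$
By (4), this function is bounded and vanishes when $\operatorname{dist}(y,\Sigma_F)>\lambda$.

**Definition 4.1** Let $0\le\alpha<1$. A function $w\in MB$ is *$\alpha$-irregular* if, for all $\epsilon>0$, $\kappa<\kappa(\alpha)$, $\ell\in\mathcal N$ and $F\in\mathcal Q$, all sufficiently large $M$, and all $L>0$, there is a constant $C$ such that
$$\sup_{t,t'\in J}|w(t)-w(t')|\le C\lambda^{\alpha-\epsilon},\tag{9}$$
$$\mu\{t\in J:|\ell w(t)-a|<\lambda\}\le C\lambda^{2-\alpha-\epsilon},\tag{10}$$
$$\Bigl|\int_J\psi_M(w(t)+y,\lambda)\,dt\Bigr|\le C\lambda^{2-\alpha+\kappa}\tag{11}$$
whenever $0<\lambda\le1$, $a\in\mathbb R$, $|y|\le L$, and $J\subset[0,T]$ is an interval of length at most $\lambda$.

This notion does not involve $K$, $h$, $f_0$ or $h_0$.

We use prevalence in the sense of Hunt, Sauer and Yorke [21]. A subset of a Banach space is *prevalent* if it contains a Borel set $\mathcal G$ for which there is a random element $\xi$, with a tight law, such that $v+\xi\in\mathcal G$ almost surely for each fixed $v$. Prevalent sets are dense, and countable intersections of prevalent sets are prevalent [21].

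Let $W$ be an $n$-dimensional Brownian motion with filtration $(\mathcal F_t)$. For $0<H<1$, put
$$W^H(t)=\int_0^t(t-t')^{H-1/2}\,dW(t').$$
Its paths lie in $C^{H'}$ for every $H'<H$. Given $\mathcal F_{t'}$ with $t'<t$, the vector $W^H(t)$ is Gaussian with covariance $(t-t')^{2H}I/(2H)$.

**Proposition 4.1** *For $0<\alpha<1$, the $\alpha$-irregular functions are prevalent in $C^\alpha$, and $v+W^\alpha$ is almost surely $\alpha$-irregular for each $v\in C^\alpha$. The $0$-irregular functions are prevalent in $C^0$ and in $MB$.*

*Proof* Fix $v\in MB$ and $0<H<1$, and let $w=v+W^H$. We first show that (10) and (11) hold almost surely with $\alpha=H$.

Let $O$ be the time in $J$ during which $|\ell w-a|\le\lambda$, and let $t_0=\inf J$. Successive conditioning gives
$$\mathbb E\,O^m\le m!\int_{t_1<\dots<t_m\text{ in }J}\ \prod_{i=1}^m\frac{C\lambda\,dt_i}{(t_i-t_{i-1})^H}\le m!\,(C\lambda^{2-H})^m.\tag{12}$$

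Next let $\epsilon>0$ be small, and put $\tau=\lambda^{1/H-\epsilon}$. Divide $J$ into consecutive intervals $I_1,I_2,\dots$ of length $\tau$, the last possibly shorter. Put $\xi_i=\int_{I_i}\psi_M(w+y,\lambda)\,dt$. For $i\ge2$, let $\bar\xi_i$ be the conditional expectation of $\xi_i$ given $\mathcal F_{\inf I_{i-1}}$.

The convolution of the Lipschitz function $F$ with a Gaussian of standard deviation $\sigma$ has $M$th derivatives of size $O(\sigma^{1-M})$, and this convolution commutes with $F\mapsto F^*$. The conditional standard deviations here are at least $\tau^H/\sqrt{2H}$. Hence
$$\sum_{i\ge2}|\bar\xi_i|\le C(\lambda/\tau^H)^{M-1}=C\lambda^{\epsilon H(M-1)}.$$
Also, $\sum_i|\xi_i|^2$ is at most $C\tau$ times the time in $J$ that $w+y$ spends within $\lambda$ of $\Sigma_F$. This time is controlled by (12).

The variables $\xi_i-\bar\xi_i$, $i\ge2$, form two martingale difference sequences, according to the parity of $i$. For such a sequence $(d_i)$, Burkholder's inequality [22] states that $\mathbb E|\sum d_i|^{2m}\le C_m\mathbb E(\sum|d_i|^2)^m$. The remaining term satisfies $|\xi_1|^2\le\sum|\xi_i|^2$. If $M$ is large in terms of $\epsilon$ and $H$, we obtain for every $m$
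$$\Bigl(\mathbb E\Bigl|\sum_i\xi_i\Bigr|^{2m}\Bigr)^{1/(2m)}\le C_m(\tau\lambda^{2-H})^{1/2}=C_m\lambda^{2-H+\kappa(H)-\epsilon/2}.\tag{13}$$

By (12), (13) and Markov's inequality, the events
$$O>\lambda^{2-H-\epsilon}\qquad\text{and}\qquad\Bigl|\sum_i\xi_i\Bigr|>\lambda^{2-H+\kappa(H)-\epsilon}$$
have probability $O(\lambda^m)$ for every $m$, uniformly in $J$, $a$ and $y$.

Now let $2^{-k-1}<\lambda\le2^{-k}$. The set in (10) is covered by boundedly many sets of the same form with $\lambda=2^{-k}$ and with $a$ and $J$ on a grid of mesh $2^{-k}$. Only bounded $a$ matter, because $w$ is bounded. The integral in (11) is $C2^k$-Lipschitz in $\lambda$, $y$ and the endpoints of $J$. It therefore suffices to bound it on a net whose mesh is a fixed high power of $2^{-k}$. In both cases only $2^{O(k)}$ parameter values have to be checked. The Borel–Cantelli lemma proves (10) and (11) with $\alpha=H$. This also proves the assertion about $v+W^\alpha$.

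Let $\mathcal G_H$ be the set of functions satisfying (10) and (11) with $\alpha=H$. It is a Borel set, because the quantifiers preceding (9) may be taken countable, and for fixed $C$ the inequalities are preserved under uniform limits. If $H>\alpha$, the law of $W^H$ is tight in the space under consideration, since balls of $C^{H'}$ are compact there for $\alpha<H'<H$. Thus $\mathcal G_H$ is prevalent.

The intersection of the sets $\mathcal G_H$ over rational $H\in(\alpha,1)$ is also prevalent. Its elements are $\alpha$-irregular, since (9) is automatic and $\kappa(H)\to\kappa(\alpha)$ as $H\downarrow\alpha$. □

The optimal stocks and prices are Lipschitz functions that depend on the whole of $w$. We therefore need estimates that hold along all Lipschitz curves at once.

**Lemma 4.1** *Let $w$ be $\alpha$-irregular, $0<\kappa<\kappa(\alpha)$, $F\in\mathcal Q$ and $L>0$. For every sufficiently large $M$ there is $C$ such that, for $\|Y\|_{\mathrm{Lip}}\le L$ and $0<\lambda\le1$,*
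$$\Bigl|\int_J\psi_M(w+Y,\lambda)\Bigr|\le C\lambda^{2-\alpha+\kappa}\quad\text{for every interval $J$ with }|J|\le\lambda,\tag{14}$$
$$\Bigl|\int_0^t\psi_M(w+Y,\lambda)\Bigr|\le C\lambda^{1+\kappa}\quad\text{for every }t\in[0,T].\tag{15}$$

*Proof* Choose $\epsilon>0$ with $\kappa+\epsilon<\kappa(\alpha)$. Divide $J$ into at most $2\lambda^{-\epsilon}$ intervals $I$ of length at most $\lambda^{1+\epsilon}$. On $I$ write $Y=y+\lambda\eta$, where $y$ is constant and the supremum and total variation of $\eta$ are at most $L\lambda^\epsilon$. Taylor's formula gives
$$\psi_M(w+Y,\lambda)=\sum_{j<m}\frac1{j!}\,\psi_{M+j}(w+y,\lambda)\bigl[(\eta,0)^{\otimes j}\bigr]+O(\lambda^{\epsilon m}).$$
Integrate each term by parts, using (11) with $\kappa+\epsilon$ on the subintervals of $I$. For large $m$, the integral over $I$ is $O(\lambda^{2-\alpha+\kappa+\epsilon})$. Summation proves (14).

To prove (15), we count the intervals on which the integrand can be nonzero. Fix $\ell\in\mathcal N$ and put
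$$\omega(r)=\sup_u\mu\{t:|\ell w(t)-u(t)|\le r\},$$
where $u$ ranges over the real functions with Lipschitz constant at most $L$. Adding constants to $u$ shows that $\omega(ar)\le(a+1)\omega(r)$ for $a\ge1$.

Divide $[0,T]$ into intervals of length $\lambda$, the last possibly shorter. Call an interval *active* if $|\ell w-u|\le\lambda$ somewhere on it. By (9), we have $|\ell w-u|\le C\lambda^{\alpha-\epsilon}$ throughout an active interval. Their number is thus at most
$$1+C\lambda^{-1-\epsilon}\omega(\lambda^\alpha).\tag{16}$$
Since $u$ varies by at most $L\lambda$ on each interval, (10) shows that each one contributes at most $C\lambda^{2-\alpha-\epsilon}$ to $\mu\{|\ell w-u|\le\lambda\}$.

Consequently, if $\omega(r)=O(r^\theta)$ for some $\theta\in[0,1]$, then $\omega(r)=O(r^{1-\alpha+\alpha\theta-2\epsilon})$ for every $\epsilon>0$. Starting from $\theta=0$ and using $\alpha<1$, we obtain $\omega(r)=O(r^\theta)$ for every $\theta<1$. The number (16) is therefore $O(\lambda^{\alpha-1-\epsilon})$ for every $\epsilon>0$.

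Apply this with $u=a-\ell Y$ to each hyperplane $\{\ell=a\}$ of $\Sigma_F$. The integrand in (15) vanishes outside the active intervals. On these we use (14) with $\kappa+\epsilon$, and (15) follows. □

Fix $0<\kappa<\kappa(\alpha)$. For $0\le\nu<\kappa$ and a continuous function $\Lambda$ on $[0,T]$, define
$$\|\Lambda\|_{[\nu]}=\|\Lambda\|_\infty+\sup_{t_0<\dots<t_m}\Bigl(\sum_i|\Lambda(t_i)-\Lambda(t_{i-1})|^{\kappa/(\kappa-\nu)}\Bigr)^{(\kappa-\nu)/\kappa}.$$
Thus $\|\cdot\|_{[0]}$ is the norm of bounded variation. These norms decrease as $\nu$ increases, they are submultiplicative, and $\mathcal K$ is bounded in each of them. Directly from the definition,
$$\|\Lambda\|_{[\nu]}\le3\,\|\Lambda\|_{[0]}^{1-\nu/\kappa}\,\|\Lambda\|_\infty^{\nu/\kappa}.\tag{17}$$
In this notation, Young's inequality for Stieltjes integrals reads as follows.

**Lemma 4.2** (Young [23]) *If $\nu+\nu'<\kappa$, then $\|\int_0^\cdot\eta\,d\Lambda\|_{[\nu]}\le C\|\eta\|_{[\nu']}\|\Lambda\|_{[\nu]}$ for all continuous $\eta$ and $\Lambda$ for which the right-hand side is finite.*

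**Proposition 4.2** *Let $w$ be $\alpha$-irregular and $L>0$. The following estimates hold uniformly for $\|Y\|_{\mathrm{Lip}}\le L$.*

(i) *For $\ell\in\mathcal N$, we have $\mu\{t:|\ell(w+Y)(t)-a|\le r\}\le Cr$ for all $a\in\mathbb R$ and $r>0$.*

(ii) *For $F\in\mathcal Q$, $k\ge2$ and $0\le\nu<\kappa$, the function $\Lambda^k_\delta=\int_0^\cdot D^kF^*(w+Y,\delta)\,dt$ satisfies*
$$\|\Lambda^k_\delta\|_{[\nu]}\le C\max\{1,\delta^{2+\nu-k}\}\qquad(0<\delta\le1).$$

*Proof* We have $\Lambda^k_\delta=\Lambda^k_1-\int_\delta^1\partial_\lambda\Lambda^k_\lambda\,d\lambda$. Here $\Lambda^k_1$ is uniformly Lipschitz, and $\partial_\lambda\Lambda^k_\lambda$ consists of components of $\Lambda^{k+1}_\lambda$. Descending induction gives the following implication for a noninteger $\theta$, in the supremum norm and in each norm $\|\cdot\|_{[\nu]}$:
$$\|\Lambda^M_\lambda\|=O(\lambda^{\theta-M})\text{ for all large }M\quad\Longrightarrow\quad\|\Lambda^k_\delta\|=O(\max\{1,\delta^{\theta-k}\})\text{ for all }k\ge2.\tag{18}$$

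By (15), the premise holds in the supremum norm with some noninteger $\theta>2$. Take $k=2$ and $F=|\ell|$, and let $\rho_\ell$ be the smooth density of $\ell$ under $\rho$. The second derivative of $F^*$ in the direction normal to $\ker\ell$ is $2\delta^{-1}\rho_\ell(-\ell y/\delta)$. Hence
$$\int_0^T\rho_\ell\bigl(-\ell(w+Y)/\delta\bigr)\,dt\le C\delta.$$
The function $\rho_\ell$ is bounded away from zero on some interval. Adding constants to $Y$, we obtain (i) for bounded $a$ and small $r$. The other cases are trivial.

For $\nu=0$, part (ii) follows from (i) and (4). For $\nu>0$, choose $\kappa'\in(\kappa,\kappa(\alpha))$ such that $\theta=2+\nu\kappa'/\kappa$ is not an integer. For large $M$ we have $\|\Lambda^M_\lambda\|_{[0]}\le C\lambda^{2-M}$ and, by (15), $\|\Lambda^M_\lambda\|_\infty\le C\lambda^{2+\kappa'-M}$. Then (17) gives $\|\Lambda^M_\lambda\|_{[\nu]}\le C\lambda^{\theta-M}$. Since $\theta>2+\nu$, part (ii) follows from (18). □

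## 5 Stability theorem for the parametric formulation

For $w=(f,g)\in MB$, the set of admissible parameters is the open set
$$\Omega=\{U=(u,v)\in\mathrm{Lip}:\ \inf_t\,(g_i+v_i)(t)>0\text{ for }i=1,\dots,p\}.$$
We write $(\mathrm{CLFP}_U)$ and $(\mathrm{DCLFP}_U)$ for the problems with data $w+U$, and $\beta(U)$ for their optimal value. Constants may depend on $w$ and on the fixed quantities $B,K,h,f_0,h_0,T$.

**Lemma 5.1** *Let $w$ be $\alpha$-irregular and $L>0$. For $i=1,2$, let $U_i$ and $P_i$ have Lipschitz norm at most $L$, with $P_i(0)=0$. Suppose that the last $p$ components of $y_i=w+U_i+\mathcal KP_i$ are nonnegative. Then $y_i(t)$ is nondegenerate for a.e. $t$. With $e_i=\dot P_i-\nabla\Phi(y_i)$, we have*
$$\|\dot P_1-\dot P_2\|_1\le C_L\bigl(\|U_1-U_2\|_\infty+\|e_1-e_2\|_1\bigr).$$

*Proof* Nondegeneracy follows from Proposition 4.2(i). By bounded convergence, $G(y_i,\delta)\to\nabla\Phi(y_i)$ in $L^1$ as $\delta\to0$. Put
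$$A_\delta=\int_0^1\nabla_y^2\Phi^*\bigl(\theta y_1+(1-\theta)y_2,\delta\bigr)\,d\theta.$$
This matrix function has the signs required in Lemma 3.1. Proposition 4.2(ii), with $k=2$ and $\nu=0$, bounds $\|A_\delta\|_1$ independently of $\delta$. We have
$$\dot P_1-\dot P_2=A_\delta(y_1-y_2)+e_1-e_2+o(1)\quad\text{in }L^1.\tag{19}$$
Substitute $y_1-y_2=\mathcal K(P_1-P_2)+U_1-U_2$, apply Lemma 3.1, and let $\delta\to0$. □

**Theorem 5.1** (Nondegeneracy and stability theorem) *Let $w$ be $\alpha$-irregular, where $0\le\alpha<1$, and let $L>0$. There is a constant $C$ such that the following statements hold for every $U\in\Omega$ with $\|U\|_{\mathrm{Lip}}\le L$.*

(i) *The problems $(\mathrm{CLFP}_U)$ and $(\mathrm{DCLFP}_U)$ have unique optimal solutions $x_U$ and $(z_U,\beta(U))$. Let $P_U=\int_0^\cdot(x_U,z_U)$ and $y_U=w+U-\beta(U)\hat h+\mathcal KP_U$. For a.e. $t$, the point $y_U(t)$ is nondegenerate and $(x_U(t),z_U(t))$ is its optimal basic pair. Moreover,*
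$$\mu\{t:\min_{\ell\in\mathcal L}|\ell y_U(t)|\le r\}\le Cr\qquad(r>0).\tag{20}$$

(ii) *Let $\tilde w=(\tilde f,\tilde g)\in MB$ satisfy $\tilde g\ge0$, $\|\tilde w\|_\infty\le L$ and*
$$\mu\{t:|\tilde w(t)-w(t)-U(t)|>\epsilon\}\le\epsilon.$$
*Then the optimal value $\tilde\beta$ and every primal optimal solution $\tilde x$ for the data $\tilde w$ satisfy*
$$|\tilde\beta-\beta(U)|+\|\tilde x-x_U\|_1\le C\epsilon.$$
*Every dual optimal solution with $\|\tilde z\|_\infty\le L$ satisfies $\|\tilde z-z_U\|_1\le C\epsilon$.*

(iii) *If $x$ is feasible for $(\mathrm{CLFP}_U)$ and has objective value at least $\beta(U)-\epsilon$, then $\|x-x_U\|_1\le C\sqrt\epsilon$.*

*Proof* Let $(x,z)$ be complementary for $w+U$, with $U\in\Omega$. Then $x$ and $c$ are bounded, the components of $b$ are bounded away from zero, and $b^\top z=c^\top x$ a.e. Hence $z$ is bounded, and the primitive of the pair is Lipschitz. By Lemmas 5.1 and 2.1, the corresponding function $e$ vanishes. Applying Lemma 5.1 to two such pairs shows that the complementary pair for $w+U$ is unique.

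Since $U-\beta(U)\hat h\in\Omega$, part (i) follows from Lemma 2.2, Theorem 3.1 and Proposition 4.2(i).

For part (ii), we have $\|\tilde w-w-U\|_1\le C\epsilon$, so Theorem 3.1 gives $|\tilde\beta-\beta(U)|\le C\epsilon$. That theorem also supplies a dual optimal solution bounded in terms of $L$. Let $\tilde z$ be this solution, or any dual optimal solution bounded by $L$. Let $\tilde P$ be the primitive of $(\tilde x,\tilde z)$, and put
$$\tilde y=\tilde w-\tilde\beta\hat h+\mathcal K\tilde P,\qquad y_1=w+U-\tilde\beta\hat h+\mathcal K\tilde P.$$
By the hypothesis and Proposition 4.2(i), two conditions hold outside a set of measure $C\epsilon$: we have $|\tilde y-y_1|\le\epsilon$, and $y_1$ has distance greater than $\epsilon$ from the kernels of the forms in $\mathcal L$. There $\tilde y$ and $y_1$ lie in the same cell, so
$$|(\tilde x,\tilde z)-\nabla\Phi(y_1)|=|\nabla\Phi(\tilde y)-\nabla\Phi(y_1)|\le\gamma\epsilon.$$
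On the exceptional set the left-hand side is bounded. Its $L^1$ norm is therefore at most $C\epsilon$. Part (ii) follows from Lemma 5.1, applied to $(U-\tilde\beta\hat h,\tilde P)$ and $(U-\beta(U)\hat h,P_U)$.

For part (iii), apply (2) to the pair $(x,z_U)$ and the data $w+U-\beta(U)\hat h$. Using (3), we obtain
$$\int_0^T\bigl[z_U^\top(b-Bx)+(B^\top z_U-c)^\top x\bigr]dt\le\epsilon\Bigl(h_0+\int_0^Th^\top x\,dt\Bigr)\le C\epsilon.$$
Let $N(t)$ be the sum of the components of $(x,b-Bx)$ that are nonbasic for the optimal basis at $y_U(t)$. The function $N$ is bounded, and the integrand is at least $N\min_\ell|\ell y_U|$. By (20), we have $\|N\|_1\le C(\epsilon/r+r)$ for all $r>0$. Hence $\|N\|_1\le C\sqrt\epsilon$.

If $R(t)$ is the matrix of that basis, then $|x-Rb|\le CN$. It follows that $|x-x_U|\le CN+C\int_0^t|x-x_U|$, and Gronwall's inequality proves (iii). □

Suppose that $w$ is $\alpha$-irregular and $0\in\Omega$. The parametric data of [12] are uniformly bounded and agree with $w$ outside a set of measure $(p+q)\epsilon$. By part (ii), the whole family of their primal optimal solutions converges in $L^1$ at the rate $O(\epsilon)$.

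## 6 Smoothness theorem for the parametric formulation

For noninteger $s$, a map is of class $C^s$ if it has $\lfloor s\rfloor$ Fréchet derivatives and the last one is locally Hölder with exponent $s-\lfloor s\rfloor$.

**Theorem 6.1** (Smoothness theorem) *Let $w$ be $\alpha$-irregular, where $0\le\alpha<1$, and let $s\in(2,s(\alpha))$ be a noninteger. Then $U\mapsto\beta(U)$ and $U\mapsto V(w+U)$ are of class $C^s$ on $\Omega$. The map $U\mapsto P_U$ from $\Omega$ to $C^0$ is of class $C^{s-1}$.*

*Proof* Put $\sigma=s-2$ and $j=\lfloor\sigma\rfloor$. Define the norms $\|\cdot\|_{[\nu]}$ with some $\kappa\in(\sigma,\kappa(\alpha))$. Let $U$ range over a ball in $\Omega$, let $0<\delta<1$, and let $\Pi(U,\delta)$ solve (7) for the data $w+U$.

The map $\Pi$ is $C^\infty$ with values in $C^0$. This follows from Proposition 3.1, Lemma 3.1 and the implicit function theorem, applied with $G_N$ for a large $N$. The functions $Y=U+\mathcal K\Pi$ are bounded in $\mathrm{Lip}$, so Proposition 4.2 applies to them with $F=\Phi_N$. We estimate the derivatives of $\Pi$ as $\delta\to0$.

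Put $\Xi=(Y,\delta)$ and $A=\nabla_y^2\Phi^*(w+Y,\delta)$. A superscript $(m)$ denotes an $m$th derivative in arbitrary unit directions of $\mathrm{Lip}\times\mathbb R$. Differentiating (7) gives
$$\Pi^{(m)}=\int_0^\cdot A\,\mathcal K\Pi^{(m)}\,dt+r_m.$$
In the direction $(U',\delta')$ we have $r_1=\int_0^\cdot DG(w+Y,\delta)[(U',\delta')]\,dt$. For $m\ge2$, the function $r_m$ is a finite sum of terms
$$\int_0^\cdot D^kG(w+Y,\delta)\bigl[\Xi^{(m_1)},\dots,\Xi^{(m_k)}\bigr]dt,\qquad2\le k\le m,\quad m_i\ge1,\quad\sum_im_i=m.\tag{21}$$
Since $\|A\|_1\le C$, Lemma 3.1 with $\zeta=\Pi^{(m)}-r_m$ and $e=A\mathcal Kr_m$ gives
$$\|\Pi^{(m)}-r_m\|_{[0]}\le C\|r_m\|_\infty.\tag{22}$$

We claim that
$$\|\Pi^{(m)}\|_{[m-1]}\le C\quad(1\le m\le j+1),\qquad\|\Pi^{(j+2)}\|_\infty\le C\delta^{\sigma-j-1}.\tag{23}$$
For $m=1$ this follows from $\|r_1\|_{[0]}\le C$ and (22).

Let $2\le m\le j+2$, and assume the bounds for all smaller orders. In (21) we have $m_i-1\le m-k\le j$. The tensor product of the functions $\Xi^{(m_i)}$ is therefore bounded in $\|\cdot\|_{[m-k]}$. The term (21) is the Stieltjes integral of this product against components of $\Lambda^{k+1}_\delta$. There are two cases.

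- Suppose that $m\le j+1$. Proposition 4.2 gives $\|\Lambda^{k+1}_\delta\|_{[k-1]}\le C$, and $(k-1)+(m-k)=m-1<\kappa$. By Lemma 4.2, the term is bounded in $\|\cdot\|_{[k-1]}$, and hence in $\|\cdot\|_{[m-1]}$.
- Suppose that $m=j+2$. Put $\nu=\sigma-(m-k)\in(0,\sigma]$. Proposition 4.2 gives $\|\Lambda^{k+1}_\delta\|_{[\nu]}\le C\delta^{\sigma-j-1}$, and $\nu+(m-k)=\sigma<\kappa$. By Lemma 4.2, the term is $O(\delta^{\sigma-j-1})$ in the supremum norm.

Together with (22), this proves (23).

Put $\theta=\sigma-j\in(0,1)$. The bounds (23) are integrable in $\delta$. Thus $\Pi$ and its derivatives up to order $j+1$ converge uniformly as $\delta\to0$. The derivative $S$ of order $j+1$ with respect to $U$ satisfies
$$\|S(U_1,0)-S(U_2,0)\|\le C\delta^\theta+C\delta^{\theta-1}\|U_1-U_2\|_{\mathrm{Lip}}\qquad(0<\delta<1).$$
Taking $\delta=\|U_1-U_2\|_{\mathrm{Lip}}$ for nearby points shows that $\Pi(\cdot,0)$ is of class $C^{s-1}$. By the proof of Theorem 3.1, $\Pi(U,0)$ is the primitive of the complementary pair for $w+U$.

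Inequality (8), the symmetric inequality and Lemma 5.1 show that $U\mapsto V(w+U)$ is differentiable. With $P=\Pi(U,0)$, its derivative is
$$U'\longmapsto\int_0^TU'^\top\dot P\,dt=U'(T)^\top P(T)-\int_0^T\dot U'^\top P\,dt.$$
This expression is a bounded bilinear form on $\mathrm{Lip}\times C^0$. Hence $V(w+\cdot)$ is of class $C^s$.

Finally, $\beta(U)$ solves $f_0-\beta h_0+V(w+U-\beta\hat h)=0$, and the derivative of the left-hand side in $\beta$ is at most $-h_0$. By the implicit function theorem, $\beta$ is of class $C^s$. It follows that $P_U=\Pi(U-\beta(U)\hat h,0)$ is of class $C^{s-1}$. □

The next result says that the linear problems can be solved forward in time, one static problem at each instant, once $p$ initial prices have been found. The fractional problem adds only the scalar equation (3).

**Theorem 6.2** (Reduction to finitely many equations) *Under the hypotheses of Theorem 6.1, let $U\in\Omega$. For each $\zeta\in\mathbb R^p$, the initial value problem*
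$$(\dot X,\dot Z)=\nabla\Phi\bigl(w+U+(K^\top(\zeta-Z),\,KX)\bigr)\ \text{ a.e.},\qquad X(0)=0,\quad Z(0)=0,\tag{24}$$
*has a unique Lipschitz solution. The map $\zeta\mapsto\zeta-Z(T)$ is a $C^{s-1}$ diffeomorphism of $\mathbb R^p$. At its unique zero, $(\dot X,\dot Z)$ is the complementary pair for $w+U$.*

*Proof* For $\xi\in\mathbb R^p$, let $(X_\xi,Z_\xi)$ be the primitive of the complementary pair for $w+U+(K^\top\xi,0)$. Put $\Theta(\xi)=\xi+Z_\xi(T)$. The Lipschitz solutions of (24) are exactly the functions $(X_\xi,Z_\xi)$ with $\Theta(\xi)=\zeta$. The map $\Theta$ is of class $C^{s-1}$ by the preceding proof, and it remains to show that it is a diffeomorphism.

Use (19) for two solutions of (24), apply Gronwall's inequality forward in time, and let $\delta\to0$. This gives $|\xi_1-\xi_2|\le C|\Theta(\xi_1)-\Theta(\xi_2)|$ on bounded sets. Thus $\Theta$ is injective and its derivative is everywhere invertible.

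The bound $|z|\le\gamma|c|$ and Gronwall's inequality, applied to (24), give $|\xi|\le C(1+|\Theta(\xi)|)$ for all $\xi$. The image of $\Theta$ is therefore closed as well as open, so it equals $\mathbb R^p$. □

**Theorem 6.3** (Prevalent form) *For $0<\alpha<1$, the conclusions of Theorems 5.1, 6.1 and 6.2 hold for a prevalent set of $w\in C^\alpha$, simultaneously for all $U\in\Omega$ and all noninteger $s\in(2,s(\alpha))$. For a prevalent set of $w$ in $C^0$, and likewise in $MB$, they hold with $C^\infty$ in place of $C^s$ and $C^{s-1}$.*

*Proof* Apply these theorems to the irregular data supplied by Proposition 4.1. □

Since prevalent sets are dense, there are arbitrarily small continuous $0$-irregular functions $w$. For given $B$ and $T$, one such function removes degeneracy from all problems with Lipschitz data $U\in\Omega$, whatever $K$ and $h$ may be. This is a continuous-time counterpart of the perturbation in [5]. Proposition 4.1 also shows that adding Brownian motion to Lipschitz data almost surely gives an optimal value of class $C^s$ on $\Omega$ for all $s<9/4$.

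## 7 Sharpness of the results

We first show that the exponent $s(\alpha)$ is already exact for the simplest problem.

**Theorem 7.1** *Let $0<\alpha<1$, $p=q=1$, $B=1$, $K=0$, $h=0$, $f_0=0$ and $h_0=1$. For a prevalent set of $w\in C^\alpha$, the function $\beta$ is not of class $C^s$ on $\Omega$ for any $s>s(\alpha)$.*

*Proof* Here $\Phi(c,b)=c^+b$ and $\beta(U)=\int_0^T\Phi(w+U)\,dt$. Let $M\ge3$, let $\bar\rho$ be the mean of $\rho_1$, and let $\chi$ be the derivative of order $M-2$ of $\rho_1(-\,\cdot)$. Then
$$\lambda^{M-1}\partial_c^M\Phi^*(c,b,\lambda)=(b+\lambda\bar\rho)\,\chi(c/\lambda).$$

Put $\bar g=g+1+\|g\|_\infty$. Fix rational numbers $0<\alpha'<\alpha<H<1$ and $0<\eta<1$. For large $k$, put $\tau=2^{-k}T$ and $\lambda=2^{-\lfloor\alpha'k\rfloor}T$. Let $I$ and $J$ range over the dyadic subintervals of $[0,T]$ of lengths $\tau$ and $\lambda$, respectively. For any interval $J$, let $\phi_J(t)=\operatorname{dist}(t,\mathbb R\setminus J)$. Define
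$$\Delta_J(\theta)=\int_J\Bigl[\chi\Bigl(\frac{f+\theta+\eta\phi_J}\lambda\Bigr)-\chi\Bigl(\frac{f+\theta}\lambda\Bigr)\Bigr](\bar g+\lambda\bar\rho)\,dt\qquad(\theta\in\mathbb R).$$
We claim that a prevalent set of data satisfies
$$\limsup_{k\to\infty}\ \lambda\,\tau^{-1-2H}\sum_J\|\Delta_J\|_{L^2(\mathbb R)}^2>0.\tag{25}$$

This is a Borel condition on $w$. Add to an arbitrary $f$ the random series $\sum_{I'}\varepsilon_{I'}|I'|^{H-1}\phi_{I'}$, taken over all dyadic intervals with independent fair signs. The series converges in the $\alpha$-Hölder norm uniformly in the signs, so its law has compact support.

Condition on the signs at all levels other than $k$, and let $f^\circ$ be the perturbed function without level $k$. Then
$$\Delta_J=\Delta_J^\circ+\sum_{I\subset J}\varepsilon_Id_I,$$
where $\Delta_J^\circ$ and $d_I$ are deterministic. Let $t_I$ be the midpoint of $I$, and put $\xi=(f^\circ(t_I)+\theta)/\lambda$ and $\eta_I=\eta\phi_J(t_I)/\lambda$. The oscillation of $f^\circ$ on $I$ is $O(\tau^\alpha)=o(\lambda)$, and $\int\phi_I=\tau^2/4$. The mean value theorem therefore gives, uniformly,
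$$d_I(\theta)=\frac{\tau^{1+H}}{4\lambda}\Bigl(\bar g(t_I)\bigl[\chi'(\xi+\eta_I)-\chi'(\xi)\bigr]+o(1)\Bigr).$$

If $I$ lies in the middle half of $J$, then $\eta_I\in[\eta/4,\eta/2]$. Since $\chi'$ is nonzero and compactly supported, the $L^2$ norm of $\chi'(\cdot+\eta_I)-\chi'$ is then bounded away from zero. Integrating over $|\xi|\le2$, we get $\|d_I\|_2^2\ge c\,\tau^{2+2H}/\lambda$ with $c>0$. Consequently,
$$\mathbb E\|\Delta_J\|_2^2\ge\sum_{I\subset J}\|d_I\|_2^2\ge\tfrac c2\,\tau^{1+2H}.$$
Expanding the fourth moment gives $\mathbb E\|\Delta_J\|_2^4\le3(\mathbb E\|\Delta_J\|_2^2)^2$. By the Paley–Zygmund inequality, $\|\Delta_J\|_2^2\ge\frac c4\tau^{1+2H}$ with conditional probability at least $1/12$.

These $T/\lambda$ events are conditionally independent. With probability tending to one, at least a fraction $1/24$ of them occur. This happens for infinitely many $k$ almost surely, which proves the claim.

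Now let $w$ be $\alpha$-irregular and satisfy (25) for all choices of $\alpha'$, $H$, $\eta$ and $M$. Such data are prevalent. Suppose that $\beta$ is of class $C^s$ for a noninteger $s>2$. Fix $0<\kappa<\kappa(\alpha)$, and take $M>s$ large enough for (14).

The constant parameters $U_\theta=(\theta,1+\|g\|_\infty)$, with $|\theta|\le\|f\|_\infty+1$, form a compact subset of $\Omega$. Choose $\eta$ so small that $D^{\lfloor s\rfloor}\beta$ has a common Hölder constant on the balls of radius $3\eta$ around them. If $u$ is the sum of any subfamily of the functions $\eta\phi_J$, then $\|u\|_{\mathrm{Lip}}\le2\eta$, and
$$\int_0^T\Phi^*\bigl(w+U_\theta+(u,0),\lambda\bigr)\,dt=\int\beta\bigl(U_\theta+(u,0)+\lambda y'\bigr)\rho(y')\,dy'.$$
The right-hand side is the mollification of a $C^s$ function at scale $\lambda$. Its $M$th derivative in $\theta$ is thus $O(\lambda^{s-M})$, uniformly in $u$ and $\theta$.

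Subtract the case $u=0$. Then choose as the subfamily the intervals with $\Delta_J(\theta)>0$, and afterwards those with $\Delta_J(\theta)<0$. We obtain
$$\sum_J|\Delta_J(\theta)|\le C\lambda^{s-1}.$$
For $|\theta|>\|f\|_\infty+1$ and large $k$, all $\Delta_J(\theta)$ vanish. Moreover, (14) gives $|\Delta_J(\theta)|\le C\lambda^{2-\alpha+\kappa}$. Hence
$$\sum_J\|\Delta_J\|_2^2\le C\lambda^{s+1-\alpha+\kappa}.$$
Comparison with (25) yields $s+1-\alpha+\kappa\le(1+2H)/\alpha'-1$. Letting $\alpha',H\to\alpha$ and $\kappa\to\kappa(\alpha)$, we conclude that
$$s\le\alpha+\frac1\alpha-\kappa(\alpha)=s(\alpha).\qquad\square$$

Finally, we show that the conclusions of Theorem 5.1 are not prevalent, and not even dense, among Lipschitz data. Let $T=1$, and consider the problem
$$\max\int_0^1(f_1x_1+f_2x_2)\,dt\quad\text{subject to}\quad x_1\le g_1,\quad x_2\le g_2+\int_0^tx_1,\quad x_2\le g_3,\quad x\ge0.\tag{26}$$
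Let $w^\circ$ be the data $f=(t-1,\,2)$ and $g=(2,\,1,\,1+t)$.

**Theorem 7.2** *There is a neighborhood of $w^\circ$ in $\mathrm{Lip}$ such that, for every $w$ in it, every complementary pair for (26) is degenerate throughout $[1/3,2/3]$. Moreover, there are continuous data converging uniformly to $w$ whose optimal solutions have $L^1$ distance at least $1/6$ from every optimal solution for $w$.*

*Proof* Let $\eta=\|w-w^\circ\|_{\mathrm{Lip}}$ be small, and let $(x,z)$ be complementary. Put
$$a=f_1+\int_t^1z_2,\qquad d=g_2-g_3+\int_0^tx_1.$$
Optimality in (1) gives $x_1=g_1$ where $a>0$, and $x_1=0$ where $a<0$. It also gives $0\le z_2\le f_2$, with $z_2=0$ where $d>0$ and $z_2=f_2$ where $d<0$. Thus $\varphi=ad$ satisfies
$$\dot\varphi=a\dot d+d\dot a\ge\tfrac12(|a|+|d|)\ge|\varphi|^{1/2}\quad\text{a.e.}$$
Since $d(0)$ and $a(1)$ are $O(\eta)$, so are $\varphi(0)$ and $\varphi(1)$.

If $\varphi(t)>0$ for some $t\le2/3$, the differential inequality gives $\varphi(1)\ge1/36$. If $\varphi(t)<0$ for some $t\ge1/3$, it gives $\varphi(0)\le-1/36$. Both are impossible for small $\eta$. Hence $\varphi=0$ on $[1/3,2/3]$, and the inequality forces $a=d=0$ there. The pair is therefore degenerate on this interval, and
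$$x_1=\dot g_3-\dot g_2\in[1-2\eta,\,1+2\eta]\quad\text{a.e. on }[1/3,2/3].$$

By Proposition 4.1, there are continuous $0$-irregular data $\tilde w$ arbitrarily close to $w$ in the uniform norm. By Theorem 5.1(i), their optimal solutions satisfy $\tilde x_1(t)\in\{0,\tilde g_1(t)\}$ a.e. Hence $|\tilde x_1-x_1|\ge1/2$ a.e. on $[1/3,2/3]$. □
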